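\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb,mathtools,stmaryrd,fullpage,hyperref}
\usepackage[shortlabels]{enumitem}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\lsem}{\llbracket}
\newcommand{\rsem}{\rrbracket}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wN}{\widetilde{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Zeros and exponential profiles of holonomic polynomials}
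\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The method of exponential profiles of Jalowy, Kabluchko and Marynych gives the limiting zero distribution of a sequence of polynomials once the zeros are known to be real and the asymptotics of the coefficients has been found. We prove a general existence theorem which needs neither input.

Let $P_n\not\equiv0$ be complex polynomials of degree at most $n$ which satisfy a linear recurrence and a linear differential equation, both with coefficients polynomial in $n$ and $x$. Then there are an integer $q$ and a set of indices of density zero such that, outside this set and along each residue class modulo $q$, the empirical zero distribution of $P_n(n^\kappa z)$ converges for every rational $\kappa$. Neither the residue classes nor the exceptional set can be avoided in general. There are no exceptional indices if the sequence has a raising operator. Each limit lives on finitely many analytic arcs and points, and its potential is selected from an explicit finite list. Only finitely many $\kappa$ give mass outside $\{0,\infty\}$. For $\kappa=0$ the recurrence alone suffices. The results apply to all triangles with a $D$-finite generating function and to hypergeometric polynomials with rational parameters.
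\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $P_n(x)=\sum_{k=0}^n a_{k:n}x^k$, $n\in\N$, be a sequence of polynomials. Jalowy, Kabluchko and Marynych~\cite{JKM1} showed that, when all zeros are nonpositive, a limiting zero distribution exists essentially if and only if the coefficients have an exponential profile. In~\cite{JKM2} they applied this to a long list of families; see also~\cite{VA}. For each family one has to prove real-rootedness, guess the scaling of the variable, and compute the profile. The first step may be difficult, see~\cite{KM}. It may also fail, as it does for many hypergeometric polynomials, where it appears as a hypothesis in~\cite[Theorem~4.9]{JKM2}.

The Hermite, Laguerre, Jacobi and Narayana examples in~\cite{JKM2} share some features which the method does not explain. The scaling is a rational power of $n$, and the logarithmic potential is the real part of an algebraic function plus the logarithm of the modulus of another one. These four families are \emph{holonomic}: they satisfy a linear recurrence in $n$ and a linear differential equation in $x$ with polynomial coefficients. We show that holonomy alone implies these features. It also implies the existence of the limit, along residue classes and outside a set of indices of density zero. The zeros may be complex, and the equations and initial conditions are arbitrary.

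For recurrences whose coefficients do not depend on $n$, the limit set of zeros is described, under nondegeneracy assumptions, by the theorem of Beraha, Kahane and Weiss~\cite{BKW}; see Sokal~\cite{Sokal}. Borcea, B{\o}gvad and Shapiro~\cite{BBS1} studied recurrences with convergent coefficients by means of a parametric Poincar\'e--Perron theorem. Rescaled zeros of orthogonal and multiple orthogonal polynomials are obtained from their recurrences in~\cite{KVA,LVA,CY}. A differential equation forces the Cauchy transform of every \emph{subsequential} limit to satisfy an algebraic equation, see~\cite{BR,BBS2} and, for hypergeometric polynomials, \cite{AB,MMP}. Many measures can share this equation, so convergence is a separate question. It has been settled for particular families, for instance in~\cite{BR,KMcL,BHS,HS}.

Our proof uses no integral representation and no asymptotic expansion. We magnify the polynomials to the scale $1/n$, in the spirit of Zalcman~\cite{Zalcman}, where both equations have constant coefficients. This yields a maximum principle in $n$, and from it an extension of the Perron--Kreuser theorem~\cite{Kreuser,Perron} to the sequence $P_n(n^\kappa z)$, which in general satisfies no recurrence with polynomial coefficients. Accidental cancellations are controlled by Szemer\'edi's theorem. This idea comes from B\'ezivin's work~\cite{Bezivin} on vanishing terms of recurrent sequences.

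\section{A quick recap on zeros and holonomic sequences}

\subsection{Definitions}
Throughout, $P_n\in\C[x]$, $P_n\not\equiv 0$ and $\deg P_n\le n$. As in~\cite{JKM1,JKM2}, the empirical distribution of zeros is the probability measure
$$
\lsem P\rsem_n:=\frac1n\sum_{z:\,P(z)=0}\delta_z+\frac{n-\deg P}{n}\,\delta_\infty
$$
on $\overline\C=\C\cup\{\infty\}$, with zeros counted according to multiplicity. We write $\vartheta=x\frac{\dd}{\dd x}$.

\begin{definition}
A \emph{recurrence of step $q\in\N$} for $(P_n)$ is a nonzero polynomial $R(n,x,\lambda)=\sum_j r_j(n,x)\lambda^j\in\C[n,x,\lambda]$ such that
\begin{equation}\label{eq:rec}
\sum_j r_j(n,x)P_{n+jq}(x)=0\qquad\text{for all large }n.
\end{equation}
A \emph{differential equation} for $(P_n)$ is a nonzero polynomial $D(n,x,\alpha)=\sum_j d_j(n,x)\alpha^j\in\C[n,x,\alpha]$ such that
\begin{equation}\label{eq:ode}
\sum_j d_j(n,x)\vartheta^jP_n(x)=0\qquad\text{for all large }n.
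\end{equation}
The sequence is \emph{$P$-recursive} if it has a recurrence, and \emph{holonomic} if it has both a recurrence and a differential equation. It has a \emph{raising operator of step $q$} if there are finitely many rational functions $e_j\in\C(n,x)$ with
\begin{equation}\label{eq:raising}
P_{n+q}(x)=\sum_j e_j(n,x)\vartheta^jP_n(x)\qquad\text{for all large }n.
\end{equation}
\end{definition}

\subsection{Characteristic equations}
For $\kappa,\rho\in\R$ there are unique real numbers $\beta,\gamma$ and nonzero polynomials $D_\kappa$, $R_{\kappa,\rho}$ such that, coefficientwise as $n\to\infty$,
\begin{equation}\label{eq:symbols}
n^{-\beta}D(n,n^\kappa z,n\alpha)\to D_\kappa(z,\alpha),
\qquad
n^{-\gamma}R(n,n^\kappa z,n^{q\rho}\lambda)\to R_{\kappa,\rho}(z,\lambda).
\end{equation}
Coefficients which tend to $0$ are $O(n^{-\delta})$ for some $\delta>0$. Only finitely many polynomials $D_\kappa$ and $R_{\kappa,\rho}$ occur as $\kappa$ and $\rho$ vary. Regard them as polynomials in $\alpha$ or $\lambda$ with coefficients in $\C[z]$, and let $\Sigma$ be the finite set consisting of $0$ and the zeros of all their nonzero coefficients. For $z\notin\Sigma$ define the finite, possibly empty, set
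\begin{equation}\label{eq:candidates}
\cU_{\kappa,\rho}(z):=\Big\{\frac1q\log|\lambda|+\kappa\Re\alpha-\rho\ :\ \lambda\neq0,\ R_{\kappa,\rho}(z,\lambda)=0,\ D_\kappa(z,\alpha)=0\Big\}.
\end{equation}
When only a recurrence is given, we take $\kappa=0$ and omit $D$ and $\alpha$ from these definitions.

\subsection{Logarithmic potentials}\label{sec:potentials}
Let $Q_n\not\equiv0$ be polynomials of degree at most $n$ and put
\begin{equation}\label{eq:un}
c_n:=\frac1n\log\max_{|z|=1}|Q_n(z)|,\qquad u_n:=\frac1n\log|Q_n|-c_n.
\end{equation}
Then $u_n\le\log^+|z|$, and $u_n$ vanishes somewhere on the unit circle. By~\cite[Theorem~4.1.9]{Hormander}, every subsequence of $(u_n)$ has a further subsequence which converges in $L^1_{\rm loc}(\C)$ and almost everywhere to a subharmonic function $u\not\equiv-\infty$. Along it,
\begin{equation}\label{eq:hartogs}
\limsup u_n(z_n)\le u(z)\qquad\text{whenever }z_n\to z.
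\end{equation}
Along the same subsequence $\lsem Q_n\rsem_n$ converges weakly on $\overline\C$ to the probability measure $\mu$ which equals $\frac1{2\pi}\Delta u$ on $\C$. Off the support of $\mu$, the Cauchy transform $G(z)=\int_\C\frac{\mu(\dd w)}{z-w}$ equals $2\,\partial u/\partial z$.

\section{Overview of the main results}

\begin{theorem}[Holonomy implies limiting distribution of zeros]\label{theo:main}
Let $(P_n)$ be holonomic. There exist $q\in\N$ and a set $E\subset\N$ of density zero such that $(P_n)$ has a recurrence of step $q$, and the following hold for each residue $r$, with limits taken along $n\equiv r\pmod q$, $n\notin E$.
\begin{enumerate}[(a)]
\item For every $\kappa\in\Q$ there are a number $\rho(\kappa)$ and a subharmonic function $U_\kappa$ such that
\begin{equation}\label{eq:main_conv}
\frac1n\log|P_n(n^\kappa z)|-\rho(\kappa)\log n\to U_\kappa(z)\qquad\text{in }L^1_{\rm loc}(\C).
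\end{equation}
Hence $\lsem P_n(n^\kappa z)\rsem_n$ converges weakly on $\overline\C$ to a probability measure $\mu_\kappa$.
\item Fix any recurrence of step $q$ and any differential equation for $(P_n)$. There is a closed set $\Gamma_\kappa\subset\C$, a finite union of points and real-analytic arcs, such that near every point outside $\Gamma_\kappa$
\begin{equation}\label{eq:main_formula}
U_\kappa(z)=\frac1q\log|\lambda(z)|+\kappa\Re\alpha(z)-\rho(\kappa),
\end{equation}
where $\lambda\ne0$ and $\alpha$ are holomorphic solutions of $R_{\kappa,\rho(\kappa)}(z,\lambda)=0$ and $D_\kappa(z,\alpha)=0$.
\item The measure $\mu_\kappa$ is supported by $\Gamma_\kappa\cup\{\infty\}$, and its Cauchy transform is algebraic on each component of $\C\setminus\Gamma_\kappa$. Every smooth Jordan curve in $\C$ which avoids the support encloses a rational mass.
\item The function $\rho$ extends to a convex, piecewise affine function on $\R$ with finitely many pieces, all having rational coefficients, and
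\begin{equation}\label{eq:masses}
\mu_\kappa(\{0\})=\rho'(\kappa-),\qquad \mu_\kappa(\{\infty\})=1-\rho'(\kappa+).
\end{equation}
\end{enumerate}
\end{theorem}

By (d), $\mu_\kappa$ charges $\C\setminus\{0\}$ exactly when $\kappa$ is a corner of $\rho$. The corners are rational and finite in number. Since $\rho'$ is constant between consecutive corners, no positive proportion of zeros lies at an intermediate scale such as $n^\kappa\log n$.

Section~\ref{sec:sharp} shows that both $q$ and $E$ are needed. For most classical families, however, there are no exceptional indices.

\begin{theorem}[Convergence without exceptions]\label{theo:full}
\leavevmode
\begin{enumerate}[(a)]
\item If $(P_n)$ has a differential equation and a raising operator of step $q$, then it is holonomic, and Theorem~\ref{theo:main} holds with this $q$ and with $E=\varnothing$.
\item If $(P_n)$ is holonomic, all zeros are real, and the zeros of $P_n$ and $P_{n+1}$ interlace for every $n$, then $\lsem P_n(n^\kappa z)\rsem_n$ converges along all $n$, for every $\kappa\in\Q$.
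\end{enumerate}
\end{theorem}

Without rescaling, the differential equation can be dropped.

\begin{theorem}[$P$-recursive sequences]\label{theo:prec}
Let $(P_n)$ be $P$-recursive. Then there are $q$ and $E$ for which parts (a), (b) and (c) of Theorem~\ref{theo:main} hold for $\kappa=0$, with $D$ and $\alpha$ omitted.
\end{theorem}

For real-rooted sequences we obtain the profile, whose existence is verified case by case in~\cite{JKM2}.

\begin{corollary}[Holonomy implies exponential profile]\label{cor:profile}
In the setting of Theorem~\ref{theo:main}, suppose that each $P_n$ has nonnegative coefficients and only nonpositive zeros. Let $\kappa$ be a corner of $\rho$. Then, along $n\equiv r\pmod q$, $n\notin E$, the polynomials $n^{-\rho(\kappa)n}P_n(n^\kappa z)$ have an exponential profile $g$ on the interval $I=(\rho'(\kappa-),\rho'(\kappa+))$. That is,
$$
\frac1n\log\big(a_{\lfloor\tau n\rfloor:n}\,n^{\kappa\lfloor\tau n\rfloor-\rho(\kappa)n}\big)
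$$
tends to $g(\tau)$ for $\tau\in I$ and to $-\infty$ for $\tau\in[0,1]\setminus\overline I$. The function $\eee^{-g'}$ is algebraic.
\end{corollary}

Table~\ref{tab:table1} lists the data entering~\eqref{eq:main_formula} for four classical families.

\begin{table}[h]\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
Polynomial $P_n$ & $\kappa$ & $\rho(\kappa)$ & $R_{\kappa,\rho}(z,\lambda)$ & $D_\kappa(z,\alpha)$\\ \hline
Hermite $\mathrm{He}_n$ & $1/2$ & $1/2$ & $\lambda^2-z\lambda+1$ & $\alpha^2-z^2\alpha+z^2$\\ \hline
Laguerre $L_n$ & $1$ & $0$ & $\lambda^2+(z-2)\lambda+1$ & $\alpha^2-z\alpha+z$\\ \hline
Legendre & $0$ & $0$ & $\lambda^2-2z\lambda+1$ & $(1-z^2)\alpha^2+z^2$\\ \hline
$\sum_{k\le n}x^k/k!$ & $1$ & $0$ & $(\lambda-1)(\lambda-z)$ & $(\alpha-1)(\alpha-z)$\\ \hline
\end{tabular}
\vspace{2mm}
\caption{Characteristic equations of some families with a raising operator of step $1$.}
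\label{tab:table1}
\end{table}

\begin{remark}
The theorems give a finite list of candidates for the potential. They do not say which candidate is selected where, and it need not be the largest one; see Section~\ref{sec:classical}. The Stirling, Touchard, Fubini and Eulerian polynomials of~\cite{JKM2} lie outside Theorem~\ref{theo:main}: their limiting Cauchy transforms are transcendental, so by part (c) they are not holonomic.
\end{remark}

\section{Proofs of the main results}

Fix $\kappa\in\Q$ and put $Q_n(z):=P_n(n^\kappa z)$. We measure the size of $Q_n$ near $z$ by
$$
N_n(z):=\max_{|\zeta|\le1}|Q_n(z\eee^{\zeta/n})|.
$$
The proofs are written for holonomic sequences. For Theorem~\ref{theo:prec}, take $\kappa=0$ and $N_n(z):=|P_n(z)|$, discard the countably many zeros of the $P_n$, and set $\zeta=0$ throughout. Section~\ref{sec:micro} is then not needed. Constants may depend on $z$.

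\subsection{Growth on the scale \texorpdfstring{$1/n$}{1/n}}\label{sec:micro}

\begin{lemma}\label{lem:doubling}
For $z\notin\Sigma$ there are $C,\Lambda,\eta>0$ such that, for all large $n$,
$$
|Q_n(z\eee^{\zeta/n})|\le C\eee^{\Lambda|\zeta|}N_n(z),\qquad|\zeta|\le\eta n.
$$
\end{lemma}

\begin{proof}
Choose $\eta>0$ such that $z\eee^w\notin\Sigma$ for $|w|\le3\eta$, and put $f_n(w):=Q_n(z\eee^w)$. The set $\{z\eee^w:|w|\le\eta\}$ contains a disk, and $\deg Q_n\le n$. Hence there is $A\ge 1$ with
$$
\max_{|w|\le3\eta}|f_n(w)|\le A^n\max_{|w|\le\eta}|f_n(w)|.
$$
Choose $\Lambda>\eta^{-1}\log A$ larger than the moduli of all roots of the polynomials $D_\kappa(z\eee^w,\cdot)$, $|w|\le3\eta$. Let
$$
M_n:=\max_{|w|\le3\eta}|f_n(w)|\eee^{-\Lambda n|w|}
$$
be attained at $w_n$. The choice of $\Lambda$ forces $|w_n|\le2\eta$. It suffices to show that $M_n/N_n(z)$ is bounded.

Suppose that it tends to infinity along a subsequence. Put $\zeta_n:=nw_n$ and $F_n(\zeta):=f_n(w_n+\zeta/n)/f_n(w_n)$. Then $F_n(0)=1$ and
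\begin{equation}\label{eq:blowup_bound}
|F_n(\zeta)|\le\eee^{\Lambda(|\zeta+\zeta_n|-|\zeta_n|)}\le\eee^{\Lambda|\zeta|},\qquad|\zeta|\le\eta n.
\end{equation}
Along a further subsequence, $w_n\to w$ and $F_n$ converges locally uniformly to an entire function $F$ with $F(0)=1$. In the variable $\zeta$ we have $\vartheta=n\partial_\zeta$. Dividing~\eqref{eq:ode} by $n^\beta$ and using~\eqref{eq:symbols}, we get
\begin{equation}\label{eq:limit_ode}
D_\kappa(z\eee^w,\partial_\zeta)F=0.
\end{equation}
On the unit disk centered at $-\zeta_n$ we have $|F_n|\le N_n(z)/M_n\to0$. If $(\zeta_n)$ had a bounded subsequence, $F$ would vanish on a disk, which is impossible. So $|\zeta_n|\to\infty$, and we may assume that $\overline{\zeta_n}/|\zeta_n|\to\omega$. Now~\eqref{eq:blowup_bound} gives $|F(\zeta)|\le\eee^{\Lambda\Re(\omega\zeta)}$. By Liouville's theorem, $F(\zeta)=\eee^{\Lambda\omega\zeta}$. Then $D_\kappa(z\eee^w,\Lambda\omega)=0$ by~\eqref{eq:limit_ode}, contrary to the choice of $\Lambda$.
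\end{proof}

For fixed $j\in\Z$ and $m=n+j$ we have
\begin{equation}\label{eq:drift}
n^\kappa\eee^{\zeta/n}=m^\kappa\eee^{\zeta'/m},\qquad \zeta'=\frac mn\zeta-\kappa m\log\frac mn=\zeta-\kappa j+o(1),
\end{equation}
locally uniformly in $\zeta$. Together with Lemma~\ref{lem:doubling}, this shows that for every fixed $L\ge2+|\kappa j|$,
\begin{equation}\label{eq:equivalence}
\max_{|\zeta|\le L}|P_{n+j}(n^\kappa z\eee^{\zeta/n})|\asymp N_{n+j}(z),\qquad n\to\infty.
\end{equation}
Thus a linear relation between finitely many $P_{n+j}$ yields an inequality between the numbers $N_{n+j}(z)$.

\subsection{The choice of the period}\label{sec:period}
Consider sequences of rational functions of $x$, two sequences being identified if they agree for all large $n$. They form a vector space over the field $K:=\C(n,x)$. The shift $S$, given by $(SP)_n=P_{n+1}$, is bijective and semilinear, so it preserves linear independence over $K$. For $d\in\N$ let
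$$
\mathcal M_d:=\operatorname{span}_K\{S^{jd}P:j\in\Z\}.
$$
If $P$ is $P$-recursive, then $\mathcal M_1$, and hence every $\mathcal M_d$, is finite-dimensional. In particular, there are recurrences of every step. Let $s$ be the least integer for which $P,S^dP,\dots,S^{sd}P$ are dependent. By minimality, the relation involves both the first and the last of them. So the span of $P,S^dP,\dots,S^{(s-1)d}P$ is invariant under $S^{\pm d}$, and these sequences form a basis of $\mathcal M_d$.

For Theorems~\ref{theo:main} and~\ref{theo:prec}, we choose $q$ such that $s:=\dim\mathcal M_q$ is as small as possible. Since $\mathcal M_{dq}\subseteq\mathcal M_q$, we then have
\begin{equation}\label{eq:stable}
\mathcal M_{dq}=\mathcal M_q\qquad\text{for all }d\in\N.
\end{equation}

For Theorem~\ref{theo:full}(a), we take the given $q$ and set $s:=1$ instead. The space $\mathcal D:=\operatorname{span}_K\{\vartheta^jP:j\ge0\}$ is finite-dimensional by~\eqref{eq:ode}, and $S^q\mathcal D\subseteq\mathcal D$ by~\eqref{eq:raising}. Comparing dimensions gives $S^q\mathcal D=\mathcal D$. Hence $\mathcal M_q\subseteq\mathcal D$, and there is a recurrence of step $q$.

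In both cases put
$$
\wN_n(z):=\max_{0\le j<s}N_{n+jq}(z).
$$

\begin{lemma}\label{lem:comparison}
There is a countable set $Z\supseteq\Sigma$ with the following property. For $z\notin Z$, $i\in\Z$ and $d\in\N$ there is $C$ such that, for all large $n$,
\begin{equation}\label{eq:comparison}
\wN_{n+iq}(z)\le n^C\max_{0\le j<s}N_{n+jdq}(z).
\end{equation}
In particular, $\wN_{n+iq}(z)\le n^C\wN_n(z)$.
\end{lemma}

\begin{proof}
If $p\in\C[n,x]$ is nonzero, then $p(n,n^\kappa z)$, divided by a suitable power of $n$, converges locally uniformly to a nonzero polynomial in $z$. Therefore, for all but finitely many $z$, a given element of $K$ is $O(n^C)$ at $x=n^\kappa z\eee^{\zeta/n}$, uniformly for bounded $\zeta$.

In the first case, \eqref{eq:stable} expresses each $S^{iq}P$, $i\in\Z$, as a $K$-linear combination of $S^{jdq}P$, $0\le j<s$, and~\eqref{eq:comparison} follows from~\eqref{eq:equivalence}. In the second case, $S^{iq}P$ is a $K$-linear combination of the $\vartheta^jP$. By Lemma~\ref{lem:doubling} and Cauchy's estimates, $\vartheta^jP_n=O(n^jN_n(z))$ at the points in question, and we conclude in the same way. Only countably many elements of $K$ have been used.
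\end{proof}

\subsection{A maximum principle}

\begin{lemma}\label{lem:maximum}
Let $z\notin Z$, $\rho\in\R$ and $\ell\in\R\setminus\cU_{\kappa,\rho}(z)$. Put $y_n:=N_n(z)n^{-\rho n}\eee^{-\ell n}$. Then there is $L\in\N$ such that, for all large $n$,
\begin{equation}\label{eq:maximum}
y_n\le\frac12\max_{|j|\le L}y_{n+jq}.
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there is a sequence of indices $n\to\infty$ along which, for each fixed $j\in\Z$, eventually $y_{n+jq}\le2y_n$. This means that
$$
N_{n+jq}(z)\le(2+o(1))\,n^{\rho jq}\eee^{(\rho+\ell)jq}N_n(z).
$$
Define
$$
F_n(j,\zeta):=\frac{P_{n+jq}(n^\kappa z\eee^{\zeta/n})}{n^{\rho jq}N_n(z)},\qquad j\in\Z,\quad\zeta\in\C.
$$
By Lemma~\ref{lem:doubling}, formula~\eqref{eq:drift} and Montel's theorem, a subsequence converges, for every $j$ and locally uniformly in $\zeta$, to a function $F$ satisfying
\begin{equation}\label{eq:orbit_bound}
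|F(j,\zeta+\kappa jq)|\le C\eee^{\Lambda|\zeta|}\eee^{(\rho+\ell)jq},
\end{equation}
with $C$ independent of $j$ and $\zeta$. Moreover $F\not\equiv0$, since $\max_{|\zeta|\le1}|F(0,\zeta)|=1$. Let $\mathsf S$ denote the shift in $j$. Passing to the limit in~\eqref{eq:rec} and~\eqref{eq:ode} by means of~\eqref{eq:symbols}, we obtain
\begin{equation}\label{eq:limit_system}
R_{\kappa,\rho}(z,\mathsf S)F=0,\qquad D_\kappa(z,\partial_\zeta)F=0.
\end{equation}

Since $z\notin\Sigma$, these are nontrivial equations with constant coefficients. So the space $W$ of their solutions on $\Z\times\C$, entire in $\zeta$, is finite-dimensional. The operators $\mathsf S$ and $\partial_\zeta$ act on $W$ and commute, and $\mathsf S$ is invertible. Consider
$$
\mathsf T:=\eee^{-(\rho+\ell)q}\,\mathsf S\,\eee^{\kappa q\partial_\zeta},
\qquad
(\mathsf T^jF)(i,\zeta)=\eee^{-(\rho+\ell)jq}F(i+j,\zeta+\kappa jq).
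$$
By~\eqref{eq:orbit_bound}, the orbit $(\mathsf T^jF)_{j\in\Z}$ is bounded at each point $(i,\zeta)$, hence bounded in $W$. An invertible operator on a finite-dimensional space which has a nonzero bounded two-sided orbit has an eigenvalue of modulus $1$. By simultaneous triangularization, each eigenvalue of $\mathsf T$ has the form $\eee^{-(\rho+\ell)q}\lambda\eee^{\kappa q\alpha}$, with $\lambda$ and $\alpha$ as in~\eqref{eq:candidates}. Thus $\ell\in\cU_{\kappa,\rho}(z)$, a contradiction.
\end{proof}

\subsection{The growth rate at a point}

\begin{proposition}\label{prop:growth}
Fix a residue class modulo $q$. For every $z\notin Z$ there are $\rho_z\in\R$ and $U(z)\in\cU_{\kappa,\rho_z}(z)$ such that, along the whole class,
$$
\frac1n\log\wN_n(z)-\rho_z\log n\to U(z).
$$
\end{proposition}

\begin{proof}
Put $v_n:=\frac1n\log\wN_n(z)$. Lemma~\ref{lem:comparison} gives $v_n=O(\log n)$. We write $n=r+iq$ and index sequences by $i$ when convenient.

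\vspace{2mm}
\noindent{\sc Step 1.} We show that for $\rho\in\R$ and $\ell\notin\cU_{\kappa,\rho}(z)$,
\begin{equation}\label{eq:dichotomy}
\text{either}\quad\limsup(v_n-\rho\log n)<\ell\quad\text{or}\quad\liminf(v_n-\rho\log n)>\ell.
\end{equation}
Let $(y_i)$ be as in Lemma~\ref{lem:maximum}, with~\eqref{eq:maximum} valid for $i\ge i_*$. If $(y_i)$ is bounded, then $T_i:=\sup_{i'\ge i}y_{i'}$ satisfies $T_i\le\frac12T_{i-L}$. So $y_i$ decays exponentially, which gives the first alternative.

If $(y_i)$ is unbounded, choose $i_0$ with $y_{i_0}>\max_{i<i_*}y_i$. Repeated use of~\eqref{eq:maximum} gives indices $i_k$ with $|i_{k+1}-i_k|\le L$ and $y_{i_{k+1}}\ge2y_{i_k}$. They stay at least $i_*$ and are distinct, so they tend to infinity. For large $i$, the first $k$ with $i_k\ge i$ satisfies $i_k\le i+L$ and $k\ge(i-i_0)/L$. Hence $\max_{0\le j\le L}y_{i+j}$ grows at least exponentially. By Lemma~\ref{lem:comparison}, the second alternative holds.

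It follows from~\eqref{eq:dichotomy} that, for every $\rho$, the sequence $v_n-\rho\log n$ converges to an element of $\cU_{\kappa,\rho}(z)\cup\{\pm\infty\}$. In particular, no $\rho$ lies strictly between the lower and upper limits of the bounded sequence $v_n/\log n$. Thus it converges to some $\rho_z$. From now on let $\rho=\rho_z$ and $y_i:=N_n(z)n^{-\rho n}$, so that
\begin{equation}\label{eq:subfactorial}
\limsup_{i\to\infty}\frac{\log y_i}{i\log i}=0.
\end{equation}
It remains to exclude the limits $\pm\infty$ for $v_n-\rho\log n$.

\vspace{2mm}
\noindent{\sc Step 2.} Let $b:=\deg_\lambda R$. Solve~\eqref{eq:rec} for the term corresponding to the highest power of $\lambda$ present in $R_{\kappa,\rho}$, and then for the term corresponding to the lowest one. The coefficients of these powers do not vanish at $z$, because $z\notin\Sigma$. The terms beyond them have normalized coefficients $O(n^{-\delta})$. By~\eqref{eq:equivalence}, there is $A\ge1$ such that for all large $i$,
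\begin{align}
y_i&\le A\max_{1\le j\le b}\max\{y_{i-j},\,i^{-\delta}y_{i+j}\},\label{eq:top}\\
y_i&\le A\max_{1\le j\le b}\max\{y_{i+j},\,i^{-\delta}y_{i-j}\}.\label{eq:bottom}
\end{align}

Suppose that the limit is $+\infty$. Then $t_i:=(2A)^{-i}y_i$ is unbounded. Call $i$ a record if $t_i\ge t_{i'}$ for all $i'<i$. At a record, $Ay_{i-j}\le y_i/2$ for $j\ge1$. So at a large record~\eqref{eq:top} gives $\max_{1\le j\le b}t_{i+j}\ge c\,i^\delta t_i$ with a constant $c>0$, and this maximum is attained at a new record. Iterating, we find records $i_1<i_2<\cdots$ with gaps at most $b$ and $\log t_{i_k}\ge\delta k\log k-O(k)$. This contradicts~\eqref{eq:subfactorial}.

Suppose that the limit is $-\infty$. Then $t_i:=(2A)^iy_i\to0$, so $T_i:=\sup_{i'\ge i}t_{i'}$ is attained at some $i'$. There $Ay_{i'+j}\le y_{i'}/2$ for $j\ge1$, and~\eqref{eq:bottom} gives $T_i\le Ci^{-\delta}T_{i-b}$. Hence $\log T_i\le-(\delta/b)\,i\log i+O(i)$, which again contradicts~\eqref{eq:subfactorial}.
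\end{proof}

\subsection{The exceptional set}
Szemer\'edi's theorem~\cite{Szemeredi} states that, given $s\in\N$ and $\varepsilon>0$, there is $L$ such that every subset of $\{1,\dots,L\}$ with at least $\varepsilon L$ elements contains an arithmetic progression of length $s$.

\begin{lemma}\label{lem:density}
For $z\notin Z$ and $\varepsilon>0$, the set $B:=\{n:N_n(z)\le\eee^{-\varepsilon n}\wN_n(z)\}$ has density zero.
\end{lemma}

\begin{proof}
Otherwise $B$ has positive upper density in some residue class modulo $q$. Cut this class into blocks of $L$ consecutive elements. If $L$ is large, infinitely many blocks contain a progression of length $s$ from $B$. There are only finitely many possible differences. So for some $d\in\N$ and infinitely many $n$ we have $n+jdq\in B$ for all $0\le j<s$. For these $n$, two applications of Lemma~\ref{lem:comparison} give
$$
\wN_n(z)\le n^C\max_{0\le j<s}N_{n+jdq}(z)\le n^C\eee^{-\varepsilon n}\max_{0\le j<s}\wN_{n+jdq}(z)\le n^{C'}\eee^{-\varepsilon n}\wN_n(z).
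$$
This is impossible for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(a)]
Let $\nu$ be the standard Gaussian measure on $\C$ and put
$$
\varepsilon_n(\kappa):=\int_\C\min\Big\{1,\frac1n\log\frac{\wN_n(z)}{N_n(z)}\Big\}\,\nu(\dd z)\in[0,1].
$$
By Lemma~\ref{lem:density} and dominated convergence, the Ces\`aro means of $\varepsilon_n(\kappa)$ tend to $0$. The same is true of $\sum_k2^{-k}\varepsilon_n(\kappa_k)$, where $(\kappa_k)$ enumerates $\Q$. A bounded nonnegative sequence whose Ces\`aro means tend to $0$ tends to $0$ outside a set of density zero. Let $E$ be such a set. If $s=1$, then $\wN_n=N_n$ and we take $E=\varnothing$.

Fix $\kappa$ and $r$. By Proposition~\ref{prop:growth}, along $n\equiv r\pmod q$, $n\notin E$,
\begin{equation}\label{eq:in_measure}
\frac1n\log N_n(z)-\rho_z\log n\to U(z)\qquad\text{in $\nu$-measure}.
\end{equation}
From any subsequence extract a further one along which~\eqref{eq:in_measure} holds almost everywhere and $u_n\to u$ as in Section~\ref{sec:potentials}. The inequality $N_n(z)\ge|Q_n(z)|$ and~\eqref{eq:hartogs}, applied at the points where the maxima $N_n(z)$ are attained, show that $\frac1n\log N_n(z)-c_n\to u(z)$ almost everywhere. Therefore
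\begin{equation}\label{eq:cn}
c_n-\rho_z\log n\to U(z)-u(z)\qquad\text{for almost all }z.
\end{equation}
The sequence $c_n-\rho\log n$ has a finite limit for at most one $\rho$. So $\rho_z$ is almost everywhere equal to a constant $\rho(\kappa)$, and $U-u$ is almost everywhere constant. Thus $U$ agrees almost everywhere with a subharmonic function $U_\kappa$, and~\eqref{eq:main_conv} holds along the extracted subsequence. Neither $\rho_z$ nor $U$ depends on the subsequence, so~\eqref{eq:main_conv} follows.
\end{proof}

\subsection{The shape of the limit}

\begin{proof}[Proof of Theorem~\ref{theo:main}(b) and (c)]
Write $\rho=\rho(\kappa)$. Enlarge $\Sigma$ to a finite set $\Sigma'$ outside which the distinct roots $\lambda\neq0$ and $\alpha$ in~\eqref{eq:candidates} are locally holomorphic and do not collide. Near each point of $\C\setminus\Sigma'$ we have $\cU_{\kappa,\rho}=\{h_1,\dots,h_m\}$ with distinct harmonic germs $h_i$. By analytic continuation, $m$ does not depend on the point. Put
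$$
\Gamma_\kappa:=\Sigma'\cup\{z\notin\Sigma':\#\,\cU_{\kappa,\rho}(z)<m\}.
$$
This set is closed and has empty interior. By~\eqref{eq:candidates}, it is definable in the real exponential field with restricted analytic functions. That structure is o-minimal and has analytic cell decomposition~\cite{DM}. Hence $\Gamma_\kappa$ is a finite union of points and real-analytic arcs.

On a small disk $V$ around a point outside $\Gamma_\kappa$, the intervals $\overline{h_i(V)}$ are disjoint. Let $\chi$ be a smooth compactly supported function equal to $i$ near the $i$th interval. Being subharmonic, $U_\kappa$ belongs to $W^{1,1}(V)$, and $U_\kappa\in\{h_1,\dots,h_m\}$ almost everywhere by Proposition~\ref{prop:growth}. So $\chi\circ U_\kappa\in W^{1,1}(V)$ has gradient zero and is constant. Thus $U_\kappa=h_i$ on $V$ for a single $i$, which is~\eqref{eq:main_formula}.

In particular $\mu_\kappa(V)=0$, and on $V$ the Cauchy transform is the algebraic function
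\begin{equation}\label{eq:cauchy}
G(z)=\frac{\lambda'(z)}{q\lambda(z)}+\kappa\alpha'(z).
\end{equation}
Let $\mathcal C$ be a smooth Jordan curve avoiding the support. After a small perturbation it avoids $\Sigma'$ and passes through a point outside $\Gamma_\kappa$. Since $G$ is holomorphic near $\mathcal C$, the identity~\eqref{eq:cauchy} persists when $\lambda$ and $\alpha$ are continued along $\mathcal C$. After some number $k\ge 1$ of turns both return to their initial germs. The mass enclosed by $\mathcal C$ is $\frac1{2\pi\ii}\oint_{\mathcal C}G(z)\dd z$, and by~\eqref{eq:cauchy} it belongs to $\frac1{kq}\Z$.
\end{proof}

Theorem~\ref{theo:prec} has now been proved as well.

\subsection{The scales of the zeros}

\begin{proof}[Proof of Theorem~\ref{theo:main}(d)]
By Jensen's formula, the function
$$
J_n(t):=\frac1{2\pi n}\int_0^{2\pi}\log|P_n(\eee^{t+\ii\varphi})|\,\dd\varphi
$$
is convex with slopes in $[0,1]$. Let $V_\kappa(t)$ be the mean of $U_\kappa$ over the circle $|z|=\eee^t$. It is convex, and its slopes at $-\infty$ and $+\infty$ are $\mu_\kappa(\{0\})$ and $\mu_\kappa(\C)$. Convergence of convex functions in $L^1_{\rm loc}$ implies pointwise convergence. So~\eqref{eq:main_conv} gives
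\begin{equation}\label{eq:jensen}
J_n(\kappa\log n+t)=\rho(\kappa)\log n+V_\kappa(t)+o(1),\qquad t\in\R,\quad\kappa\in\Q.
\end{equation}
Hence $\rho$ is convex and Lipschitz on $\Q$, and it extends to $\R$.

The set $\cU_{\kappa,\rho(\kappa)}(z)$ is nonempty for almost all $z$. So $R_{\kappa,\rho(\kappa)}$ contains two different powers of $\lambda$. This means that $R$ has monomials $n^ax^i\lambda^j$ and $n^{a'}x^{i'}\lambda^{j'}$ with $j\ne j'$ and
$$
a+\kappa i+q\rho(\kappa)j=a'+\kappa i'+q\rho(\kappa)j'.
$$
The graph of $\rho$ therefore lies in a finite union of lines with rational coefficients, and $\rho$ is piecewise affine as claimed.

Let $\sigma:=\rho'(\kappa+)$. Choose rationals $\kappa<\kappa_1<\kappa_2$ such that $\rho$ is affine on $[\kappa,\kappa_2]$. Let $\mathcal L_n$ be the affine function which agrees with $J_n$ at $\kappa_1\log n$ and $\kappa_2\log n$. By~\eqref{eq:jensen}, its slope is $\sigma+O(1/\log n)$, and for fixed $t$,
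$$
\mathcal L_n(\kappa\log n+t)=\rho(\kappa)\log n+\sigma t+c+o(1),
$$
with $c$ independent of $t$. To the left of $\kappa_1\log n$, the convex function $J_n$ lies above $\mathcal L_n$, and its slopes do not exceed that of $\mathcal L_n$. Consequently $V_\kappa(t)\ge\sigma t+c$ for all $t$, and all slopes of $V_\kappa$ are at most $\sigma$. So the slope at $+\infty$ equals $\sigma$, that is, $\mu_\kappa(\C)=\rho'(\kappa+)$. The same argument with $\kappa_2<\kappa_1<\kappa$ gives $\mu_\kappa(\{0\})=\rho'(\kappa-)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:full}]
Part (a) is the case $s=1$ of the above proof, with $q$ chosen as in the second half of Section~\ref{sec:period}. For (b), apply Theorem~\ref{theo:main}. Since $E$ has density zero, there are multiples $m=m(n)\notin E$ of $q$ with $m/n\to1$. By interlacing, the numbers of zeros of $P_n$ and $P_m$ in any interval differ by $O(|m-n|)=o(n)$. Also $(m/n)^\kappa\to1$. So $\lsem P_n(n^\kappa z)\rsem_n$ has the same limit as $\lsem P_m(m^\kappa z)\rsem_m$.
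\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:profile}]
We use~\cite[Theorem~2.4]{JKM1}, restated in~\cite[Theorem~2.5]{JKM2}. It says the following. Suppose that $Q_n$ has only nonpositive zeros, that $\lsem Q_n\rsem_n\to\mu$ weakly, and that $\mu(\{0\})<1-\mu(\{\infty\})$. Then $Q_n/Q_n(1)$ has an exponential profile $g_0$ on $(\mu(\{0\}),1-\mu(\{\infty\}))$, and $\eee^{-g_0'}$ is the inverse of $t\mapsto tG(t)$, $t>0$. The theorem applies along a subsequence, since the missing indices can be filled with any polynomials whose nonpositive zeros have the same limit.

By~\eqref{eq:masses}, the interval in question is $I$. The coefficients are nonnegative, so $c_n=\frac1n\log Q_n(1)$, and every limit function $u$ in~\eqref{eq:cn} has maximum $0$ on the unit circle. Hence $c_n-\rho(\kappa)\log n\to\max_{|z|=1}U_\kappa(z)$, and $g=g_0+\max_{|z|=1}U_\kappa(z)$. Finally, $G$ is holomorphic on the connected set $\C\setminus(-\infty,0]$, so it is algebraic there by Theorem~\ref{theo:main}(c). The inverse of an algebraic function is algebraic.
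\end{proof}

\section{Examples}

\subsection{Triangles with a \texorpdfstring{$D$}{D}-finite generating function}
A formal power series in $t$ and $x$ is $D$-finite if its partial derivatives span a finite-dimensional space over $\C(t,x)$.

\begin{corollary}\label{cor:dfinite}
If $\mathcal F(t,x)=\sum_nP_n(x)t^n$ is $D$-finite, then Theorem~\ref{theo:main} applies to $(P_n)$.
\end{corollary}

\begin{proof}
We use the dimension count of Lipshitz~\cite{Lipshitz}. Fix a basis of the space spanned by the derivatives of $\mathcal F$, containing $\mathcal F$. Let $p(t,x)$ be a common denominator of the coordinates of the first derivatives of the basis elements. Applying at most $M$ of the operators $t$, $x$, $t\partial_t$, $x\partial_x$ to $\mathcal F$ gives a series whose coordinates, multiplied by $p^M$, are polynomials of degree $O(M)$. All such series lie in a complex vector space of dimension $O(M^2)$. Each of the two families
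$$
x^a(t\partial_t)^b(x\partial_x)^c\mathcal F,\qquad x^at^c(t\partial_t)^b\mathcal F,\qquad a+b+c\le M,
$$
has more than $M^3/6$ members. So each is linearly dependent for large $M$. Extracting the coefficient of $t^n$ gives~\eqref{eq:ode} from the first family and~\eqref{eq:rec} from the second.
\end{proof}

This covers all triangles with an algebraic generating function. By~\cite{Lipshitz}, it also covers their coefficientwise products, provided that no row vanishes identically. In particular, it covers the polynomials $\sum_k\binom nk^a\binom{n+k}{k}^bx^k$ with $a\in\N$ and $b\in\N\cup\{0\}$.

\subsection{Hypergeometric polynomials}
For $\mathbf a\in\R^i$ and $\mathbf b\in\R^j$, the polynomial $\mathcal H^{\mathbf a,\mathbf b}_n(z)$ of~\cite{JKM2} is a nonzero constant multiple of $P_n(-n^{j-i}z)$, where
$$
P_n(x)={}_{i+1}F_j\left(\begin{matrix}-n,\ \mathbf an-n+1\\ \mathbf bn-n+1\end{matrix};x\right).
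$$
Its limiting zero distribution is found in~\cite[Theorem~4.9]{JKM2} under the assumption that all zeros are nonpositive. For rational parameters, convergence along residue classes needs no assumption on the zeros.

\begin{corollary}\label{cor:hyper}
Let the components of $\mathbf a$ and $\mathbf b$ be rational numbers outside $[0,1)$ with common denominator $q$. Then $\lsem\mathcal H_n^{\mathbf a,\mathbf b}\rsem_n$ converges weakly along each residue class modulo $q$. Each limit is supported by finitely many points and real-analytic arcs.
\end{corollary}

\begin{proof}
If a component of $\mathbf a$ equals a component of $\mathbf b$, the corresponding parameters cancel. So we may assume that this does not happen. Denote the upper parameters by $A_s$ and the lower ones by $B_t$, including an extra $B_0=1$. They are affine functions of $n$. The terminating series $F$ satisfies the differential equation
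\begin{equation}\label{eq:hyper_ode}
\prod_t(\vartheta+B_t-1)F=x\prod_s(\vartheta+A_s)F.
\end{equation}

We pass from $P_n$ to $P_{n+q}$ by a bounded number of unit changes of those parameters which are not constant in $n$. For large $n$ all intermediate series are defined, because $b_t\notin[0,1)$. Up to nonzero factors from $\C(n)$, the operator $\vartheta+A_s$ raises $A_s$ by one, and $\vartheta+B_t-1$ lowers $B_t$ by one. These steps can be reversed. Indeed, division with remainder in~\eqref{eq:hyper_ode} shows that
$$
F\prod_t(B_t-1-A_s)\in K[\vartheta](\vartheta+A_s)F,\qquad xF\prod_s(A_s-B_t+1)\in K[\vartheta](\vartheta+B_t-1)F.
$$
For a nonconstant parameter $A_s$ or $B_t$, each factor in the corresponding product is a nonconstant affine function of $n$, by our assumptions. So $(P_n)$ has a raising operator of step $q$, and Theorem~\ref{theo:full}(a) applies with $\kappa=j-i$.
\end{proof}

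\subsection{Two classical potentials}\label{sec:classical}
For the Hermite polynomials, take the roots $\lambda=\frac12(z+\sqrt{z^2-4})$ and $\alpha=\frac12(z^2-z\sqrt{z^2-4})$ of the equations in Table~\ref{tab:table1}. Then~\eqref{eq:main_formula} reads
$$
U_{1/2}(z)=\log\left|\frac{z+\sqrt{z^2-4}}{2}\right|+\frac14\Re\big(z^2-z\sqrt{z^2-4}\big)-\frac12.
$$
This is the potential of the semicircle law, in the form obtained by integration in~\cite[Corollary~4.15]{JKM2}.

For the sections of the exponential series,
$$
\cU_{1,0}(z)=\{1,\ \Re z,\ \log|z|+1,\ \log|z|+\Re z\}.
$$
By Szeg\H{o}'s theorem~\cite{Szego}, $U_1=\Re z$ inside the curve $\{|z\eee^{1-z}|=1,\ |z|\le1\}$, and $U_1=\log|z|+1$ outside it. For large positive $z$, the selected candidate is not the largest.

\subsection{Residue classes and exceptional indices are needed}\label{sec:sharp}
Let $P_n(x)=x^n-w_n$, where $(w_n)$ satisfies a linear recurrence with constant coefficients and characteristic polynomial $\chi$. Then $(S-x)\chi(S)P=0$ and $\vartheta(\vartheta-n)P_n=0$, so $(P_n)$ is holonomic. Its zeros are equally spaced on the circle of radius $|w_n|^{1/n}$.

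For $w_n=1+(-1)^n$, the limit is the uniform distribution on the unit circle along even $n$, and $\delta_0$ along odd $n$. So residue classes are needed.

Now let $w_n=\sin(\pi n\xi)$, where $\xi$ is an irrational number with $\liminf|w_n|^{1/n}=0$. For every $q$ we have $|w_{qn}|\le q|w_n|$ and $\limsup|w_{qn}|=1$. Hence both of these measures are limit points along the multiples of $q$. So no choice of $q$ allows $E$ to be finite. A similar sensitivity to Diophantine approximation was found for Laguerre polynomials with negative parameter by Kuijlaars and McLaughlin~\cite{KMcL}.

\begin{thebibliography}{99}

\bibitem{AB} A.~Abathun and R.~B{\o}gvad, \emph{Asymptotic distribution of zeros of a certain class of hypergeometric polynomials}, Comput. Methods Funct. Theory \textbf{16} (2016), 167--185.

\bibitem{BKW} S.~Beraha, J.~Kahane and N.~J.~Weiss, \emph{Limits of zeroes of recursively defined polynomials}, Proc. Nat. Acad. Sci. U.S.A. \textbf{72} (1975), 4209.

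\bibitem{BR} T.~Bergkvist and H.~Rullg{\aa}rd, \emph{On polynomial eigenfunctions for a class of differential operators}, Math. Res. Lett. \textbf{9} (2002), 153--171.

\bibitem{Bezivin} J.-P.~B\'ezivin, \emph{Une g\'en\'eralisation du th\'eor\`eme de Skolem--Mahler--Lech}, Quart. J. Math. Oxford \textbf{40} (1989), 133--138.

\bibitem{BHS} R.~B{\o}gvad, C.~H\"agg and B.~Shapiro, \emph{Rodrigues' descendants of a polynomial and Boutroux curves}, Constr. Approx. \textbf{59} (2024).

\bibitem{BBS1} J.~Borcea, R.~B{\o}gvad and B.~Shapiro, \emph{On rational approximation of algebraic functions}, Adv. Math. \textbf{204} (2006), 448--480.

\bibitem{BBS2} J.~Borcea, R.~B{\o}gvad and B.~Shapiro, \emph{Homogenized spectral problems for exactly solvable operators: asymptotics of polynomial eigenfunctions}, Publ. Res. Inst. Math. Sci. \textbf{45} (2009), 525--568.

\bibitem{CY} K.~Castillo and S.~Yakubovich, \emph{Elementary ratio and zero limits for varying recurrences}, arXiv:2610.19930, 2026.

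\bibitem{DM} L.~van den Dries and C.~Miller, \emph{On the real exponential field with restricted analytic functions}, Israel J. Math. \textbf{85} (1994), 19--56.

\bibitem{HS} C.~H\"agg and B.~Shapiro, \emph{Zero asymptotics for successive derivatives of hyperexponential functions with finite essential singularities}, arXiv:2604.09333, 2026.

\bibitem{Hormander} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem{JKM1} J.~Jalowy, Z.~Kabluchko and A.~Marynych, \emph{Zeros and exponential profiles of polynomials I}, arXiv:2504.11593, 2025.

\bibitem{JKM2} J.~Jalowy, Z.~Kabluchko and A.~Marynych, \emph{Zeros and exponential profiles of polynomials II: Examples}, arXiv:2509.11248, 2025.

\bibitem{KM} Z.~Kabluchko and A.~Marynych, \emph{Real-rootedness of $\sum_{k=0}^n\binom nk^\gamma z^k$ and $\sum_{k=0}^\infty z^k/(k!)^\gamma$}, arXiv:2611.40129, 2026.

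\bibitem{Kreuser} P.~Kreuser, \emph{\"Uber das Verhalten der Integrale homogener linearer Differenzengleichungen im Unendlichen}, Dissertation, T\"ubingen, 1914.

\bibitem{KMcL} A.~B.~J.~Kuijlaars and K.~T-R~McLaughlin, \emph{Asymptotic zero behavior of Laguerre polynomials with negative parameter}, Constr. Approx. \textbf{20} (2004), 497--523.

\bibitem{KVA} A.~B.~J.~Kuijlaars and W.~Van Assche, \emph{The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients}, J. Approx. Theory \textbf{99} (1999), 167--197.

\bibitem{Lipshitz} L.~Lipshitz, \emph{The diagonal of a $D$-finite power series is $D$-finite}, J. Algebra \textbf{113} (1988), 373--378.

\bibitem{LVA} A.~Loureiro and W.~Van Assche, \emph{Ratio and limiting zero distribution asymptotics for symmetric multiple orthogonal polynomials}, arXiv:2609.02801, 2026.

\bibitem{MMP} A.~Mart\'{\i}nez-Finkelshtein, R.~Morales and D.~Perales, \emph{Zeros of generalized hypergeometric polynomials via finite free convolution. Applications to multiple orthogonality}, arXiv:2404.11479, 2024.

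\bibitem{Perron} O.~Perron, \emph{\"Uber Summengleichungen und Poincar\'esche Differenzengleichungen}, Math. Ann. \textbf{84} (1921), 1--15.

\bibitem{Sokal} A.~D.~Sokal, \emph{Chromatic roots are dense in the whole complex plane}, Combin. Probab. Comput. \textbf{13} (2004), 221--261.

\bibitem{Szego} G.~Szeg\H{o}, \emph{\"Uber eine Eigenschaft der Exponentialreihe}, Sitzungsber. Berl. Math. Ges. \textbf{23} (1924), 50--64.

\bibitem{Szemeredi} E.~Szemer\'edi, \emph{On sets of integers containing no $k$ elements in arithmetic progression}, Acta Arith. \textbf{27} (1975), 199--245.

\bibitem{VA} W.~Van Assche, \emph{Asymptotics of the coefficients of polynomials, asymptotic zero distribution and free probability}, arXiv:2609.12717, 2026.

\bibitem{Zalcman} L.~Zalcman, \emph{A heuristic principle in complex function theory}, Amer. Math. Monthly \textbf{82} (1975), 813--817.

\end{thebibliography}

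\end{document}
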